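# Diffusion in an Incompressible Gaussian Flow: The Density of Eigenvalues Outside the Wedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Fokker–Planck operator for diffusion in a frozen, incompressible Gaussian flow in dimension $d\ge3$, with a smooth short-distance cut-off and absorbing walls. The self-consistent Born approximation confines its eigenvalues to a thin wedge. We prove that, in the infinite-volume limit and at every disorder strength, each open sector of the left half-plane contains a positive density of eigenvalues. Away from the negative real axis this density decays as $\exp(-\mathrm{const}\,|\omega|^{1-d/2})$ when $\omega\to0$, and we identify the constant through a variational problem. The constant stays bounded away from zero and infinity as the direction of $\omega$ approaches the wedge.

&nbsp;

A random non-Hermitian operator can have eigenvalues far from the region where perturbation theory places them. Here we count such eigenvalues, at low frequency, for the Fokker–Planck operator

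$$\mathcal L_{fp}\,n=D\Delta n-\nabla\cdot(Vn),\tag{1}$$

where $D$ is the molecular diffusivity and $V$ is a time-independent, incompressible Gaussian velocity field.

Chalker and Wang [1,2] obtained the density of eigenvalues (DOS) of (1) for $d>2$ in the self-consistent Born approximation. They found that the eigenvalues $\omega=x+iy$ fill a wedge about the negative real axis, of half-width proportional to $\gamma(|x|)|x|$. Here $\gamma(s)=\Gamma s^{d/2-1}D^{-d/2-1}$ is their small parameter, and $\Gamma$ is the strength of the transverse flow. Outside the wedge their DOS vanishes. One may ask whether this vanishing survives to all orders in $\gamma$, or even exactly.

For Hermitian operators, states beyond a mean-field edge come from optimal fluctuations of the disorder [3]. Izyumov and Simons [4] carried this idea over to non-Hermitian operators, including (1) with incompressible flow. Marchetti and Simons [5] developed a field theory of the states near the edge. Both works rest on saddle-point approximations. The closest rigorous results known to us are bounds on complex eigenvalues for decaying potentials [6,7], and the homogenization of (1) in typical samples [8,9].

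A proof meets two obstacles. The flow need not be weak at short distances. Also, there is no min–max principle, so an eigenvalue produced by a local fluctuation might disappear when the sample is enlarged. We overcome both, and find the exact exponential rate of the DOS outside the wedge.

The model is as follows. Let $\mathcal H$ be the Hilbert space of real divergence-free fields in $L^2(\mathbb R^d)$, and let $\zeta$ be white noise on $\mathcal H$. Take

$$V=[(2\pi)^d\Gamma]^{1/2}\,\chi*\zeta,\tag{2}$$

where $\chi\ge0$ is smooth, radial and compactly supported, with $\int\chi=1$. This is the case $\Gamma_1=\Gamma$, $\Gamma_2=0$ of Ref. [1], with the cut-off supplied by $\chi$.

We impose Dirichlet conditions on a cube of side $L$. Let $N_L(A)$ count the eigenvalues in $A\subset\mathbb C$, with algebraic multiplicity. Let $\rho^+(A)$ and $\rho^-(A)$ be the upper and lower limits of $L^{-d}\langle N_L(A)\rangle$ as $L\to\infty$. With $D_*\ge D$ the effective diffusivity, whose definition is recalled below, put

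$$\gamma_*(s)=\Gamma s^{d/2-1}D_*^{-d/2-1}.$$

For $v\in\mathcal H$ write $\mathcal A_v=\Delta-v\cdot\nabla$. For $z$ in the slit plane $\mathbb C_*=\mathbb C\setminus(-\infty,0]$, define

$$I(z)=\inf\Big\{\tfrac12\int|v|^2:\ v\in\mathcal H,\ \ \mathcal A_vu=zu\text{ for some }0\ne u\in H^1(\mathbb R^d)\Big\}.\tag{3}$$

Thus $I(z)$ is the kinetic energy that a flow needs in order to produce the eigenvalue $z$.

**Theorem.** *Let $d\ge3$, and fix any $D>0$, $\Gamma>0$ and $\chi$ as above.*

*(i) For every compact $F\subset\mathbb C_*$,*
$$\limsup_{s\to0}\,(2\pi)^d\gamma_*(s)\log\rho^+(sF)\le-\inf_FI.$$

*(ii) For every open $O\subset\mathbb C_*$,*
$$\liminf_{s\to0}\,(2\pi)^d\gamma_*(s)\log\rho^-(sO)\ge-\inf_OI.$$

*(iii) One has $I(z)=|z|^{1-d/2}S(\arg z)$, where $S\ge c_d>0$. For each $\eta>0$, the function $S(\vartheta)$ is bounded on $\pi/2+\eta\le|\vartheta|<\pi$.*

For closed discs $F$ about a given center, with $O$ the interior, the two bounds coincide for all but countably many radii, by monotonicity. At a fixed angle from the negative axis, the vanishing found in Ref. [1] is therefore correct to all orders in $\gamma$ as $\omega\to0$. It cannot be improved beyond an error $\exp(-\mathrm{const}/\gamma)$, and no sector narrower than the left half-plane carries all the eigenvalue density. By (iii), the rate does not tend to zero as the direction approaches the wedge.

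We first treat a single flow of finite energy, which gives (iii). We then show that the typical part of $V$ only replaces $D$ by $D_*$, and deduce (i). For (ii) we insert a nearly optimal flow and follow its eigenvalue as the sample grows. This uses a multiscale analysis in the manner of Fröhlich and Spencer [10]. Resonances are controlled by Cartan's lemma, an idea taken from Bourgain [11].

Below, $\|\cdot\|$ is the $L^2$ norm or the associated operator norm. Constants $c,C$ do not depend on $s$ or on any length scale, and $s$ is taken small enough.

We begin with the deterministic problem (3).

**Lemma 1.** *For $v\in\mathcal H$ and $f\in L^2$, the equation $u-\mathcal A_vu=f$ has exactly one distributional solution $u=T_vf$ in $H^1$. The operator $T_v-T_0$ is compact on $L^2$ and is norm-continuous in $v$.*

*Proof.* Smooth compactly supported fields are dense in $\mathcal H$. For these, $\|u\|_{H^1}\le\|f\|$, and a weak limit gives existence in general.

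For uniqueness we argue as in Ref. [12]. Test a real solution of the homogeneous equation against $\tanh u$. The drift contributes $\int v\cdot\nabla\log\cosh u=0$, so $u=0$.

Now let $v_n\to v$ strongly and $f_n\to f$ weakly. By uniqueness, $u_n=T_{v_n}f_n$ tends to $u=T_vf$ in $L^2_{loc}$, so $v_nu_n\to vu$ in $L^1$. Hence
$$(T_{v_n}-T_0)f_n=-(1-\Delta)^{-1}\nabla\cdot(v_nu_n)$$
converges in a negative Sobolev space. It is bounded in $H^1$, so it converges in $L^2$. This gives both compactness and continuity. ∎

The eigenvalues of $\mathcal A_v$ in $\mathbb C_*$ are therefore isolated, have finite multiplicity, and move continuously with $v$. Each is a limit of eigenvalues of smooth compactly supported flows. In particular, $I=\infty$ in the open right half-plane.

*Proof of (iii).* Replacing $v(x)$ by $tv(tx)$ multiplies eigenvalues by $t^2$ and $\|v\|^2$ by $t^{2-d}$. This gives the form of $I$. Like Frank [6], we shall use the Kenig–Ruiz–Sogge estimate [13]

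$$\|(z-\Delta)^{-1}\|_{L^p\to L^{p'}}\le C|z|^{-1/(d+1)},\qquad p=\frac{2(d+1)}{d+3},\quad z\in\mathbb C_*.\tag{4}$$

For the lower bound on $S$ we may take $v$ smooth and compactly supported, and $|z|=1$. Split an eigenfunction as $u=u_1+u_2$, where $u_1$ contains the wavevectors $|k|\le2$. Test the equation against $u_2$ and take the real part. Incompressibility and Bernstein's inequality give
$$3\|u_2\|\le\|v\|\,\|\nabla u_1\|_\infty\le C\|v\|\,\|u_1\|_4 .$$
In particular $u_1\neq0$.

The multiplier $1_{|k|\le2}\,k/(z+k^2)$ maps $L^1+L^{4/3}$ to $L^4$, uniformly in $z$. For a smoothly cut-off piece near $|k|=1$, this follows from (4) and Bernstein's inequality, since $p\ge4/3$ when $d\ge3$. The remaining piece is bounded and compactly supported. Hence
$$\|u_1\|_4\le C\big(\|vu_1\|_{4/3}+\|vu_2\|_1\big)\le C\big(\|v\|+\|v\|^2\big)\|u_1\|_4 ,$$
which forces $\|v\|\ge c$.

For the upper bound, take the rotating unit ball $v=t\,1_B\,(x_2,-x_1,0,\dots,0)$, with $t>0$. On functions of unit angular momentum in the $x_1x_2$-plane, $\mathcal A_v=\Delta+it1_B$. The eigenvalues of this restriction in $\mathbb C_*$ lie in the open second quadrant. They satisfy $|z|\le Ct^{d+1}$ by (4), and $|z|^{d/2-1}t^2\ge c$ by the bound just proved. So there are none for small $t$.

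A solution of $(1-\Delta+it1_{B^c})u=f$ obeys $\|u\|_{H^1}\le\|f\|$ and $t\|1_{B^c}u\|^2\le\|f\|^2$. By Rellich's theorem, this resolvent converges in norm, as $t\to\infty$, to the Dirichlet resolvent of $B$. There is therefore an eigenvalue $it+O(1)$. Its argument is below $\pi/2+\eta$ at some $t=t_\eta$.

Fix $\vartheta\in[\pi/2+\eta,\pi)$. By the bounds on $|z|$, the number of eigenvalues with argument below $\vartheta$ can change with $t$ only when one meets the ray $\arg z=\vartheta$. This happens at some $t\le t_\eta$, and then $S(\vartheta)\le C|z|^{d/2-1}t^2\le C_\eta$. Complex conjugation covers negative $\vartheta$. ∎

We now turn to the random flow. Measure lengths in units of $\ell=(D_*/s)^{1/2}$ and frequencies in units of $s$. Then (1) becomes $\mathcal L^W$, where

$$\mathcal L^b=\nu\Delta-b\cdot\nabla,\qquad \nu=D/D_*,\qquad W(x)=\ell V(\ell x)/D_* .$$

In law, $W=\sigma\,\chi_\ell*\zeta$, with $\chi_\ell(x)=\ell^d\chi(\ell x)$ and
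$$\sigma^2=(2\pi)^d\gamma_*(s)\propto\ell^{2-d}.$$
On a cube $Q$ the domain is $\mathcal D(Q)=H^2(Q)\cap H^1_0(Q)$, and we write $G(z)=(z-\mathcal L)^{-1}$. For smooth divergence-free $b$ and bounded $z$,

$$\nu\|\nabla u\|^2=-\mathrm{Re}\,(u,\mathcal L^bu),\qquad\text{so}\qquad\|u\|_{H^1}\le C\big(\|u\|+\|(z-\mathcal L^b)u\|\big).\tag{5}$$

We need two Gaussian estimates. First, on a cube of side $R\ge1$,

$$\Pr\big(\sup|W|>t\big)\le C(\ell R)^de^{-ct^2/\ell^2}.\tag{6}$$

Second, let $\mathcal T$ be a closed set of fields with $\Pr(W\in\mathcal T)\ge\frac12$. Since $\|\chi_\ell*h\|\le\|h\|$, the Gaussian isoperimetric inequality [14] says that, except with probability $e^{-t^2/2\sigma^2}$,

$$W=b+h,\qquad b\in\mathcal T,\quad h\in\mathcal H\text{ smooth},\quad\|h\|\le t.\tag{7}$$

Let $B_y$ be the ball of radius $d$ about $y\in\mathbb Z^d$. Call a smooth divergence-free field $b$ *$\epsilon$-tame* on $B_y$ if

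$$\Big|\int(\mathcal L^bu-\Delta u)\varphi\Big|\le\epsilon\|\varphi\|_{C^3}\big(\|u\|_{H^1(B_y)}+\|\mathcal L^bu\|_{L^1(\mathrm{supp}\,\varphi)}\big)\tag{8}$$

for all $\varphi\in C_c^\infty(B_y)$ and all $u\in H^1(B_y)$ that are $H^2$ near $\mathrm{supp}\,\varphi$. Call it $\epsilon$-tame on a cube if it is so on every $B_y$ meeting the cube.

**Lemma 2.** *Fix $\epsilon>0$ and $k>0$. For large $\ell$, the field $W$ is $\epsilon$-tame on a given cube of side $\ell^k$ with probability at least $1-\exp(-c_\epsilon\ell^{d-2})$.*

*Proof.* Since $d\ge3$, we can write $V_j=-\partial_iH_{ij}$ with $H$ antisymmetric, stationary, smooth and Gaussian. Put $a=D-H$, so that $\mathcal L_{fp}=\nabla\cdot a^T\nabla$. There are unique stationary, mean-zero, square-integrable gradients $\nabla\phi_i$ for which the fluxes $j_i=a(e_i+\nabla\phi_i)$ are divergence-free (Ref. [9], Proposition 2.3). By isotropy and the energy identity in that proposition,
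$$\langle j_i\rangle=D_*e_i,\qquad D_*=D\langle|e_1+\nabla\phi_1|^2\rangle .$$

Keep the names $a,j_i,\phi_i$ for the rescaled quantities $a(\ell x)/D_*$, $j_i(\ell x)/D_*$ and $\phi_i(\ell x)/\ell$. By the ergodic theorem, $j_i\to e_i$ weakly in $L^p_{loc}$ for every $p<2$, almost surely. Hence $j_i\to e_i$ strongly in $H^{-1}(B_0)$.

Also $\phi_i\to0$ in $L^{2d/(d-2)}_{loc}$ (Ref. [9], Proposition 2.1), and this convergence is locally uniform. Indeed, Moser iteration bounds the $a$-harmonic function $x_i-y_i+\phi_i$, on the ball of radius $\eta$ about any point $y$, by a constant times its $L^{2d/(d-2)}$ mean on the doubled ball. The constant depends only on the mean of $|a|^{2d}$ there. Covering $B_0$ by finitely many such balls gives $\limsup_\ell\sup_{B_0}|\phi_i|\le C\eta$ for every $\eta$.

Testing $\mathcal L^Wu$ against $\varphi+\phi_i\partial_i\varphi$ gives
$$\int(\mathcal L^Wu-\Delta u)\varphi=\int u\,(j_i-e_i)\cdot\nabla\partial_i\varphi-\int\phi_i\big(\nabla u\cdot a\nabla\partial_i\varphi+\partial_i\varphi\,\mathcal L^Wu\big).$$
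So $W$ is $\epsilon$-tame on $B_0$ with probability tending to one.

If $b$ is $\epsilon$-tame and $\|h\|\le\epsilon\le1$, then $b+h$ is $3\epsilon$-tame, because $\|h\cdot\nabla u\|_1\le\epsilon\|\nabla u\|$. By (7), $W$ therefore fails to be $3\epsilon$-tame on a given ball with probability at most $e^{-\epsilon^2/2\sigma^2}$. A union bound finishes the proof. ∎

Suppose $b$ is $\epsilon$-tame on $Q$ and $h\in\mathcal H$ is smooth. Summing (8) over a partition of unity gives, for $u\in\mathcal D(Q)$ and $\varphi\in C_c^\infty(Q)$,

$$\Big|\int(\mathcal L^{b+h}u-\mathcal A_hu)\varphi\Big|\le C\epsilon\|\varphi\|_{H^{d+4}}\Big((1+\|h\|)\|u\|_{H^1}+\|\mathcal L^{b+h}u\|\Big).\tag{9}$$

The constant does not depend on $Q$. If $u$ has compact support in $Q$, any $\varphi\in C_c^\infty(\mathbb R^d)$ is allowed.

The upper bound on the DOS now follows from a local estimate and a counting principle.

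**Lemma 3.** *Let $0<\beta<\infty$, and let $K\subset\mathbb C_*$ be compact with $I>\beta$ on $K$. There are $\epsilon,c>0$ with the following property. If $b$ is $\epsilon$-tame on a cube $Q$, and $h\in\mathcal H$ is smooth with $\frac12\|h\|^2\le\beta$, then*
$$\|(z-\mathcal L^{b+h})u\|\ge c\|u\|$$
*for all $z\in K$ and all $u\in H^2$ with compact support in $Q$.*

*Proof.* We use the concentration–compactness alternative [15]. If the claim fails, there are sequences with $\epsilon_n\to0$, $\|u_n\|=1$ and $\|(z_n-\mathcal L^{b_n+h_n})u_n\|\to0$. By (5), $u_n$ is bounded in $H^1$. By (9),
$$(z_n-\Delta)u_n+\nabla\cdot(h_nu_n)\to0\quad\text{in }H^{-d-4}.$$
The second term has norm at most $C\|h_n\|\sup_y\|u_n\|_{L^2(B_y)}$ in that space. If this supremum tends to zero, then $u_n\to0$ in $H^{-d-4}$, hence in $L^2$, which is impossible.

Otherwise, translate and pass to a subsequence along which $u_n\to u\ne0$ in $L^2_{loc}$, $h_n\to h$ weakly, and $z_n\to z\in K$. Then $u\in H^1$ and $\mathcal A_hu=zu$. This gives $I(z)\le\beta$, a contradiction. ∎

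**Lemma 4.** *Let $\Omega\subset\mathbb C$ be a bounded domain containing $1$ and a compact set $F$. Suppose $P:L^2(Q)\to\mathbb C^n$ is a contraction such that*
$$\|(z-\mathcal L^b)u\|^2+\|Pu\|^2\ge c\|u\|^2\qquad\text{for all }z\in\Omega,\ u\in\mathcal D(Q).$$
*Then $\mathcal L^b$ has at most $Cn$ eigenvalues in $F$, where $C$ depends only on $c$, $\Omega$ and $F$.*

*Proof.* Restrict $\mathcal L=\mathcal L^b$ to the finite-dimensional span $E$ of the generalized eigenvectors with eigenvalues $z_j\in F$. Put $M(z)=(z-\mathcal L,P):E\to E\oplus\mathbb C^n$, and
$$\Psi(z)=\log\det M^*M-\log|\det(z-\mathcal L)|^2=\log\det(1+PGG^*P^*)\ge0 .$$
Since $\|G(1)\|\le1$, we have $\Psi(1)\le n$. Let $\Pi$ be the projection onto the orthogonal complement of the range of $M$; it has rank $n$. Then
$$\partial\bar\partial\log\det M^*M=\mathrm{tr}\big[(M^*M)^{-1}M'^*\,\Pi M'\big]\le n/c .$$

So $\Psi+(n/c)(\sup_\Omega|z|^2-|z|^2)$ is nonnegative and superharmonic, with singularities $-2\log|z-z_j|$. It dominates $2\sum_jg(z,z_j)$, where $g$ is the Green function of $\Omega$. Set $z=1$, and note that $g(1,\cdot)$ has a positive minimum on $F$. ∎

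*Proof of (i).* Fix $0<\beta<\inf_FI$. Join $F$ and the point $1$ by radial segments to an arc of a small circle about the origin. By (iii), this gives a connected compact set $K\subset\mathbb C_*$ on which $I>\beta$. Take $\epsilon$ from Lemma 3.

Let $Q$ be the sample. Choose a smooth partition $\sum\theta_i^2=1$, with $\theta_i$ supported in cubes $Q_i$ of side $\ell^{d+1}$ and bounded overlap. Call $Q_i$ regular if it lies in $Q$, if $|W|\le\ell^d$ on it, and if $W=b+h$ as in Lemma 3 for that cube. By (6), (7) and Lemma 2, a cube inside $Q$ is irregular with probability at most $2e^{-\beta/\sigma^2}$.

Cover the irregular cubes that meet $Q$ by cells of a grid of mesh $\eta$. Let $P$ project onto the functions that are constant on each of these cells and vanish elsewhere. Apply Lemma 3 to $\theta_iu$ on regular cubes, and Poincaré's inequality on the cells. For $z\in K$ this gives
$$\|u\|\le C\|(z-\mathcal L^W)u\|+\|Pu\|+C(\eta+\ell^{-1})\|u\|_{H^1}.$$
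By (5), the last term is absorbed when $\eta$ is a small constant. The resulting inequality persists on a fixed neighborhood $\Omega$ of $K$, so Lemma 4 applies. Boundary cubes are negligible as $L\to\infty$, and we obtain
$$\rho^+(sF)\le C\ell^{-d}e^{-\beta/\sigma^2}.$$
Since $\beta<\inf_FI$ was arbitrary, (i) follows. ∎

It remains to prove the lower bound. By Lemma 1 it suffices to consider a smooth, compactly supported $v\in\mathcal H$ with an eigenvalue $z_0\in O$, and to obtain the rate $\frac12\|v\|^2$. Fix a small closed disc $\mathbb D\subset O$ about $z_0$ that contains no other eigenvalue of $\mathcal A_v$. Put $v_\ell=\chi_\ell*v$. We first treat cubes of polynomial size.

**Lemma 5.** *Fix $k>0$, and let $Q$ be the cube of side $\ell^k$ centered at the origin. There are constants $C,J$ such that, with probability at least $1-e^{-c\ell}$:*

*(a) the resolvent of $\mathcal L^W$ on $Q$ has norm at most $C$ throughout $\mathbb D$;*

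*(b) $\mathcal L^{W+v_\ell}$ has between $1$ and $J$ eigenvalues in $\mathbb D$, and its resolvent has norm at most $C$ on $\partial\mathbb D$.*

*Proof.* Statement (a) holds for the Dirichlet Laplacian $\Delta_Q$. Statement (b) holds for $\mathcal A_{v_\ell}$ on $Q$. Indeed, let $B'$ be a fixed ball containing the supports of $v$ and $v_\ell$. By the method of images, the compact operators $v_\ell\cdot\nabla(z-\Delta_Q)^{-1}1_{B'}$ converge in norm to $v\cdot\nabla(z-\Delta)^{-1}1_{B'}$, uniformly on $\mathbb D$. The operator form of Rouché's theorem [16] then applies.

By Lemma 2, it is now enough to show, for $h=0$ or $v_\ell$, that $(1-\mathcal L^{W+h})^{-1}-(1-\mathcal A_h)^{-1}$ has small norm on $Q$ when $W$ is $\epsilon$-tame with $\epsilon$ small.

Apply the two resolvents to a unit vector, obtaining $u$ and $u-w$. Then $\|w\|_{H^1}\le C$ and $(1-\mathcal A_h)w=(\mathcal L^{W+h}-\mathcal A_h)u$. Let $\varphi_0=(1-\mathcal A_h^*)^{-1}w$, which is bounded in $H^2\cap H^1_0$. Cutting off near the boundary and mollifying gives $\varphi\in C_c^\infty(Q)$ with $\|\varphi-\varphi_0\|_{H^1}\le\eta$ and $\|\varphi\|_{H^{d+4}}\le C_\eta$, uniformly in $Q$. By (9),
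$$\|w\|^2=(\varphi_0,(1-\mathcal A_h)w)\le C\eta+C_\eta\epsilon .$$
Choose first $\eta$ and then $\epsilon$ small. ∎

To reach larger cubes, set $\alpha=40d$ and $\kappa=20\alpha^2d$. Define lengths and decay rates by

$$r_0=\ell^{30},\quad r_{k+1}=r_k^\alpha,\qquad m_0=\ell^{-3},\quad m_{k+1}=m_k-r_k^{-1/4}.$$

Then $m_k\ge m_0/2$ for all $k$. Call a cube $Q$ of side $r_k$ *good* at $z$ if

$$\|e^\psi u\|\le e^{\sqrt{r_k}}\,\|e^\psi(z-\mathcal L)u\|\tag{10}$$

for all $u\in\mathcal D(Q)$ and all real $m_k$-Lipschitz functions $\psi$. Otherwise call it *bad*.

Suppose the drift is bounded by $r\ge1$ and $\psi$ is $2$-Lipschitz. Testing against $e^{2\psi}u$ gives, for $z\in\mathbb D$,

$$\|e^\psi\nabla u\|^2\le C\|e^\psi u\|\big(r^2\|e^\psi u\|+\|e^\psi(z-\mathcal L)u\|\big).\tag{11}$$

A cube of side $r_0$ is good at every $z\in\mathbb D$ with probability at least $1-e^{-c\ell}$. This is the Combes–Thomas argument [17]. By (6) we may assume $|W|\le\ell^2$. Smooth $\psi$ on the unit scale. Then (11) gives
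$$\|[\mathcal L,e^\psi]u\|\le Cm_0\ell^2\big(\|e^\psi u\|+\|e^\psi(z-\mathcal L)u\|\big),$$
and Lemma 5(a), applied to $e^\psi u$, yields (10).

For each cube $Q$ of side $R\ge r$, fix a family $\mathcal C_r(Q)$ of at most $R^d$ subcubes $q$ of side $r$. We choose it so that the cores $q^\circ=\{x\in q:\mathrm{dist}(x,Q\setminus q)\ge r/10\}$ cover $Q$.

**Lemma 6.** *Let $r=r_k$ and $z\in\mathbb D$. Let $Q$ have side between $r$ and $2r_{k+2}$, with drift bounded by $r$, and let $Z\subset Q$. Suppose each $q\in\mathcal C_r(Q)$ not contained in $Z$ is good at some point within $\frac12e^{-\sqrt r}$ of $z$. Then, for $u\in\mathcal D(Q)$ and $m_{k+1}$-Lipschitz $\psi$,*

$$\|e^\psi u\|\le e^{2\sqrt r}\|e^\psi(z-\mathcal L)u\|+2\|e^\psi u\|_{L^2(Z)}.\tag{12}$$

*Proof.* Each such $q$ satisfies (10) at $z$, with an extra factor $2$. Apply this with the weight $\psi-r^{-1/4}\mathrm{dist}(\cdot,q^\circ)$ to $\theta u$, where $\theta$ cuts off within distance $2$ of $Q\setminus q$. The commutator $[\mathcal L,\theta]$ is supported at least $r/20$ away from $q^\circ$. With $f=(z-\mathcal L)u$, inequality (11) gives
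$$\|e^\psi u\|_{L^2(q^\circ)}\le2e^{\sqrt r}\Big[\|e^\psi f\|+Cre^{-r^{3/4}/20}\big(\|e^\psi u\|+\|e^\psi f\|\big)\Big].$$
Sum over the polynomially many cubes, and absorb the term in $\|e^\psi u\|$. ∎

Incompressibility gives $W$ correlations of long range, so distant cubes are not independent. We use the following substitute.

For a bounded open set $U$, let $\mathcal H(U)$ be the closure of the smooth fields in $\mathcal H$ with compact support in $U$. Split $\zeta=\zeta_U+\zeta'_U$ along $\mathcal H(U)$ and its orthogonal complement. Correspondingly $W=W_U+W_U'$, with independent terms. Since $\chi$ has compact support, $W_U$ vanishes outside the unit neighborhood $U^+$ of $U$. Let $\mathcal F_U$ be the $\sigma$-field generated by $\zeta_U'$. It decreases as $U$ grows, and it determines $W$ outside $U^+$.

**Lemma 7.** *Let $q$ be a cube of side $r\ge r_0$ whose $r^2$-neighborhood lies in $U$. Outside an event of probability $e^{-r}$,*
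$$\Pr(A\mid\mathcal F_U)\le C\Pr(A)^{1/4}$$
*simultaneously for all events $A$ determined by $W$ on $q$.*

*Proof.* A field $g\in\mathcal H$ orthogonal to $\mathcal H(U)$ has no curl and no divergence in $U$, so it is harmonic there. On the ball $B'$ of radius $2dr$ concentric with $q$, the mean value property gives $|g|\le Cr^{-d}\|g\|$. Hence $\zeta'_U$ is a function on $B'$, and
$$\big\langle\|\zeta_U'\|^2_{L^2(B')}\big\rangle\le Cr^{-d}.$$
By Gaussian concentration, this norm is below any fixed small constant, except with probability $e^{-r}$.

When it is, cut off $\zeta_U'$ in the outer half of $B'$, and correct the divergence there with Bogovskii's operator [18]. The $L^2$ bound for this operation is scale-invariant. We obtain $g\in\mathcal H(U)$ with $\|g\|\le1$ that equals $\zeta'_U$ on the unit neighborhood of $q$. Thus $W=\sigma\chi_\ell*(\zeta_U+g)$ on $q$.

Put $p=\Pr(W_U\in A)$. The Cameron–Martin formula and the Cauchy–Schwarz inequality give
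$$p^2/e\le\Pr(A\mid\mathcal F_U)\le\sqrt{ep}.$$
Averaging the first inequality gives $p^2\le2e\Pr(A)$. The second then gives the claim. ∎

**Lemma 8.** *For every $k$ and every $z\in\mathbb D$, a cube of side $r_k$ is bad at $z$, for the drift $W$, with probability at most $r_k^{-\kappa}$.*

*Proof.* The case $k=0$ is done. Assume the claim for $r=r_k$. Let $Q$ have side $R=r^\alpha$, and write $\mathcal C=\mathcal C_r(Q)$. Note that $CR^dr^{-\kappa/4}\le1/R$.

*There are few bad cubes.* Condition successively, using Lemma 7. The probability that $\mathcal C$ contains $\kappa+1$ bad cubes at mutual distances above $2r^2$ is then at most $2R^{-\kappa-1}$. For a subfamily $\mathcal X\subset\mathcal C$, let $U_j(\mathcal X)$ be the $3jr^2$-neighborhood of its union. Outside the event just estimated, all bad cubes lie in $U_1(\mathcal X)$ for some $\mathcal X$ with at most $\kappa$ members.

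*Resampling can remove them.* Fix $\mathcal X$. Let $\mathcal N_j$ be the event
$$\Pr\big(\text{some }q\in\mathcal C\text{ meeting }U_j^+\text{ is bad}\ \big|\ \mathcal F_{U_j}\big)>\tfrac14 .$$
The cubes involved have their $r^2$-neighborhoods in $U_{j+1}$. By Markov's inequality and Lemma 7, $\Pr(\mathcal N_j\mid\mathcal F_{U_{j+1}})\le4/R$, except on an event of probability $R^de^{-r}$. The events $\mathcal N_{j+1},\mathcal N_{j+2},\dots$ are all $\mathcal F_{U_{j+1}}$-measurable. Hence
$$\Pr(\mathcal N_1\cap\dots\cap\mathcal N_n)\le(4/R)^n+nR^de^{-r}.$$

Take $n=(d+2)\kappa$, and sum over the at most $2R^{d\kappa}$ choices of $\mathcal X$. Then, except with probability $4R^{-\kappa-1}$, the following $\mathcal F_U$-measurable event holds for one of $R^C$ deterministic sets $U=U_j(\mathcal X)$:

$$\sup_Q|W_U'|\le r/2,\qquad\Pr(\text{every }q\in\mathcal C\text{ is good}\mid\mathcal F_U)\ge\tfrac34 .\tag{13}$$

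Here we used (6), which holds for $W_U$ and $W'_U$ separately, by symmetry.

Fix such a $U$, and fix $W_U'$ satisfying (13). Let $\mathcal G$ be the set of values of $W_U$ that are bounded by $r/2$ on $Q$ and make every $q\in\mathcal C$ good. Then $\Pr(\mathcal G)\ge\frac12$. Fix also $y\in\mathbb Z^d$ and $\psi=m_{k+1}|x-y|$. Let $\mathcal B$ be the set of values of $W_U$ for which the bound $\|e^\psi G(z)e^{-\psi}\|\le\exp(R^{1/3})$ fails on $Q$. We shall show that $\mathcal B$ is unlikely.

*Reduction to finite rank.* Let $w',w''$ be independent copies of $W_U$, and put $w_t=w'\cos t+w''\sin t$. Suppose $w'\in\mathcal G$ and $\sup_Q|w''|\le r/2$. Let $G_t$ be the resolvent at $z$ for the drift $W_U'+w_t$. Then
$$e^\psi G_te^{-\psi}=e^\psi G_0e^{-\psi}(1+Y_t)^{-1},\qquad Y_t=(w_t-w')\cdot T,\qquad T=1_{U^+}e^\psi\nabla G_0e^{-\psi}.$$
Lemma 6 with $Z=\emptyset$ gives $\|e^\psi G_0e^{-\psi}\|\le e^{2\sqrt r}$, and (11) then gives $\|T\|\le e^{3\sqrt r}$.

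For $f\in L^2(Q)$, put $u=G_0e^{-\psi}f$ and $\tilde u=e^{\psi'}u$, where $\psi'=\psi-\mathrm{dist}(\cdot,U^+)$. By (11), $\|\nabla\tilde u\|\le Cr(\|\tilde u\|+\|f\|)$. Require $\tilde u$ to have mean zero on each cell of a grid of mesh $r^{-6}$ that comes within distance $r$ of $U^+$. These are at most $r^{9d}$ linear conditions on $f$. Under them, Poincaré's inequality gives
$$\|\tilde u\|\le Cr^{-5}(\|\tilde u\|+\|f\|)+e^{-r+2\sqrt r}\|f\|.$$
So $\|\tilde u\|\le Cr^{-5}\|f\|$, and (11) gives $\|Tf\|\le r^{-2}\|f\|$.

There is thus an orthogonal projection $P$, of rank at most $r^{9d}$, with $\|Y_t(1-P)\|\le\frac12$ for all complex $t$ with $|t|\le12$. Factor
$$1+Y_t=\big(1+Y_t(1-P)\big)(1+X_t).$$
The operator $X_t$ is analytic in $t$ and vanishes at $t=0$. It has rank at most $r^{9d}$ and norm at most $e^{4\sqrt r}$. With $\Phi(t)=\det(1+X_t)$ and $M=\exp(r^{10d})$, we have
$$\Phi(0)=1,\qquad|\Phi(t)|\le M,\qquad\|(1+X_t)^{-1}\|\le M/|\Phi(t)| .$$

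*Resonances are unlikely.* Cartan's lemma [19] says that such a function satisfies $\log|\Phi|\ge-C\log(1/\eta)\log M$ in $|t|\le2$, outside discs of total radius $\eta<\frac12$. Take $\eta=e^{-r}$. For $t\in[\pi/3,\pi/2]$, outside a set of length $2e^{-r}$, we get
$$\|e^\psi G_te^{-\psi}\|\le\exp(r^{11d})\le\exp(R^{1/3}).$$
Allowing for the chance that $w''$ is too large, it follows that
$$\int_{\pi/3}^{\pi/2}\Pr(w'\in\mathcal G,\ w_t\in\mathcal B)\,dt\le Ce^{-r}.$$
The fields $w'$ and $w_t$ are copies of $W_U$ with correlation $\cos t\in[0,\frac12]$. For such a pair, reverse hypercontractivity [20] bounds the integrand below by $\Pr(\mathcal G)^2\Pr(\mathcal B)^2$. Hence $\Pr(\mathcal B)\le Ce^{-r/2}$.

Finally, take a union bound over $U$ and over those $y$ for which $B_y$ meets $Q$. Any $m_{k+1}$-Lipschitz $\psi$ satisfies $\psi(x)-\psi(y)\le m_{k+1}|x-y|$, so $\|e^\psi Ge^{-\psi}1_{B_y}\|\le C\exp(R^{1/3})$. Summing over $y$ shows that $Q$ is good. The total probability of failure is at most $4R^{-\kappa-1}+R^Ce^{-r/2}\le R^{-\kappa}$. ∎

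We can now show that the inserted flow keeps its eigenvalue in an arbitrarily large sample.

**Lemma 9.** *Let $Q$ be any cube of side at least $2r_1$, with the origin in the concentric cube of half its side. With probability at least $\frac12$, the operator $\mathcal L^{W+v_\ell}$ on $Q$ has an eigenfunction $u$ with eigenvalue in $\mathbb D$ and*
$$\|u\|_{L^2(Q^1)}\ge\tfrac12\|u\|,$$
*where $Q^1$ is the cube of side $r_1$ about the origin.*

*Proof.* Choose $n$ so that the side of $Q$ lies in $[2r_n,2r_{n+1})$. For $1\le k\le n$, let $Q^k$ and $Z_k$ be the cubes about the origin of sides $r_k$ and $r_k/2$. Put $Q^{n+1}=Q$. Write $\mathcal L_k$ and $G_k$ for the operator and its resolvent on $Q^k$.

Starting from $z_0$, let $z_k$ be the eigenvalue of $\mathcal L_k$ nearest to $z_{k-1}$, with a fixed rule for ties. It depends only on the field in $Q^k$. Put $\delta_k=\exp(-r_k^{2/3})$.

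*The events.* Let $A_0$ be the event of Lemma 5(b) for $Q^1$. For $1\le k\le n$, let $A_k$ be the event that:

- the drift is bounded by $r_{k-1}$ on $Q^{k+1}$;
- every cube of $\mathcal C_{r_{k-1}}(Q^k)\cup\mathcal C_{r_{k-1}}(Q^{k+1})$ not contained in $Z_k$ is good at $z_{k-1}$ (for $k=1$, at every point of $\mathbb D$).

These cubes lie at least $r_k/5$ from the origin, so they are unaffected by $v_\ell$. Thus $\Pr(A_0\cap A_1)\to1$ as $\ell\to\infty$.

For $k\ge2$, the point $z_{k-1}$ is $\mathcal F_U$-measurable when $U$ is the $r_{k-1}^2$-neighborhood of one of these cubes. Lemmas 7 and 8, with (6), give
$$\Pr(z_{k-1}\in\mathbb D,\ A_k\text{ fails})\le Cr_{k+1}^d\,r_{k-1}^{-\kappa/4}\le1/r_{k-1}.\tag{14}$$

*The induction.* We show that on $A_0\cap\dots\cap A_{k-1}$ there is a circle $\Sigma_k\subset\mathbb D$ about $z_k$, of radius between $\delta_k$ and $2\delta_k$, that encloses at most $J$ eigenvalues of $\mathcal L_k$ and on which $\|G_k\|\le\delta_k^{-J-1}$. For $k\ge2$ we also show that $|z_k-z_{k-1}|\le2\delta_{k-1}$.

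Suppose that some circle in $\mathbb D$ encloses $z_k$, that it encloses at most $J$ eigenvalues $\lambda_i$ of $\mathcal L_k$ in all, and that $\|G_k\|\le\delta_k^{-1/2}$ on it. The $\lambda_i$ then lie at least $\delta_k^{1/2}$ from this circle. Inside it, the maximum principle gives
$$\|G_k(z)\|\le C\delta_k^{-1/2}\prod_i|z-\lambda_i|^{-1}.$$
Some circle about $z_k$ with radius in $[\delta_k,2\delta_k]$ stays $\delta_k/4J$ away from every $\lambda_i$, and it serves as $\Sigma_k$. For $k=1$ we start from $\partial\mathbb D$. In this case $z_1$ lies at least $1/C$ from $\partial\mathbb D$, so all later circles remain in $\mathbb D$.

Now assume the claim for $k$, and assume $A_k$. Put $r=r_{k-1}$ and
$$\psi=\tfrac12m_0\min\{\mathrm{dist}(\cdot,Z_k)-r_k/5,\ 0\},\qquad\tau_k=e^{-m_0r_k/10}.$$
Since $m_0r_k\ge r_k^{9/10}$, the number $\tau_k$ is smaller than any fixed power of $\delta_k$.

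Let $\theta_k$ be a cutoff supported in $Q^k$ and equal to $1$ except within distance $2$ of its boundary. Then $\psi=0$ wherever $\theta_k\ne1$. Lemma 6 and (11) give, for $|z-z_k|\le3\delta_k$ and $u$ in $\mathcal D(Q^k)$ or $\mathcal D(Q^{k+1})$,

$$\|e^\psi u\|+\|(1-\theta_k)u\|+\|[\mathcal L,\theta_k]u\|\le e^{3\sqrt r}\big(\|e^\psi(z-\mathcal L)u\|+\tau_k\|u\|\big).\tag{15}$$

For $u\in\mathcal D(Q^{k+1})$, apply the bound on $G_k$ to $\theta_ku$ and use (15). This gives $\|G_{k+1}\|\le\delta_k^{-J-2}$ on $\Sigma_k$.

For $j=k,k+1$, let $\Pi_j$ be the Riesz projection of $\mathcal L_j$ for $\Sigma_k$. The contour integral gives
$$\|(z_k-\mathcal L_j)^i\Pi_j\|\le(2\delta_k)^i\delta_k^{-J-2}.$$
For $u$ in the range of $\Pi_j$, apply (15) at $z=z_k$ to $(z_k-\mathcal L_j)^iu$ for $i=0,1,\dots$, and iterate. Since $2\delta_ke^{3\sqrt r}\le\frac12$, the series converges. The left side of (15) is therefore at most $\sqrt{\tau_k}\,\|u\|$ on this range.

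Let $j'$ be the other index. On $\Sigma_k$,
$$G_{j'}\theta_ku-\theta_kG_ju=G_{j'}[\mathcal L,\theta_k]G_ju ,$$
and $G_ju$ again lies in the range of $\Pi_j$. Integrating around $\Sigma_k$ gives $\|\Pi_{j'}\theta_ku-\theta_ku\|\le\frac14\|u\|$, whereas $\|\theta_ku\|\ge\frac12\|u\|$. So $\Pi_{j'}\theta_k$ is injective on the range of $\Pi_j$, for both choices of $j$. The two projections have equal rank.

Thus $\Sigma_k$ encloses between $1$ and $J$ eigenvalues of $\mathcal L_{k+1}$, among them $z_{k+1}$. Since $\delta_k^{-J-2}\le\delta_{k+1}^{-1/2}$, the construction above yields $\Sigma_{k+1}$. This completes the induction. By (14), all the events $A_k$ hold with probability at least $\frac12$.

*The eigenfunction.* Let $u$ be an eigenfunction on $Q$ with eigenvalue $z=z_{n+1}$. Then $|z-z_k|\le3\delta_k$ for $1\le k\le n$. Put $u_{n+1}=u$ and $e_{n+1}=0$, and for $k\le n$ put
$$u_k=\theta_ku,\qquad e_k=\|(z-\mathcal L)u_k\|+\|u_{k+1}-u_k\|.$$
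Applying (15) to $u_{k+1}$ gives $e_k\le e^{3\sqrt{r_{k-1}}}(e_{k+1}+\tau_k\|u\|)$. By downward induction, $e_k\le\sqrt{\tau_k}\,\|u\|$. Hence $\|u-u_1\|\le\frac12\|u\|$, as required. ∎

*Proof of (ii).* Place points $y$ on a grid of spacing $r_1$ in the concentric cube of half the side of the sample. Let $E_y$ be the event that $\mathcal L^W$ has an eigenfunction with eigenvalue in $\mathbb D$ and with at least half its norm in $y+Q^1$.

By Lemma 9, $E_y$ has probability at least $\frac12$ after $\zeta$ is shifted by $v(\cdot-y)/\sigma$. The Cameron–Martin formula and Chebyshev's inequality then give
$$\Pr(E_y)\ge\tfrac14\exp\Big(-\frac{\|v\|^2}{2\sigma^2}-\frac{2\|v\|}{\sigma}\Big).$$

For each $E_y$ that occurs, restrict the eigenfunction to $y+Q^1$ and normalize it. These functions are orthonormal. Each has a projection of norm at least $\frac12$ onto the span of the eigenfunctions with eigenvalues in $\mathbb D$. The dimension of that span is therefore at least a quarter of the number of events that occur. Consequently
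$$\rho^-(sO)\ge c\,(\ell r_1)^{-d}\exp\Big(-\frac{\|v\|^2}{2\sigma^2}-\frac{2\|v\|}{\sigma}\Big).$$
Since $r_1$ is a fixed power of $\ell$ and $\sigma^2\log\ell\to0$, this proves (ii). ∎

In summary, the typical part of the flow enters the tail only through $D_*$. The rare part enters through the bare strength $\Gamma$ and the function $S$, which depends only on the dimension. The theorem takes $\omega\to0$ at a fixed angle, so it does not describe the interior of the wedge or the crossover at its edge. Our lower bound uses the compact support of $\chi$, and we have not treated the sharp cut-off and periodic boundaries of Ref. [2]. Compressible flows, for which (5) fails, remain open.

&nbsp;

[1] J. T. Chalker and Z. J. Wang, Phys. Rev. Lett. **79**, 1797 (1997).

[2] J. T. Chalker and Z. J. Wang, Phys. Rev. E **61**, 196 (2000).

[3] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964); B. I. Halperin and M. Lax, Phys. Rev. **148**, 722 (1966); J. Zittartz and J. S. Langer, *ibid.* **148**, 741 (1966).

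[4] A. V. Izyumov and B. D. Simons, Phys. Rev. Lett. **83**, 4373 (1999).

[5] F. M. Marchetti and B. D. Simons, J. Phys. A **34**, 10805 (2001).

[6] R. L. Frank, Bull. London Math. Soc. **43**, 745 (2011).

[7] J.-C. Cuenin and K. Merz, arXiv:2201.04466.

[8] K. Oelschläger, Ann. Probab. **16**, 1084 (1988); M. Avellaneda and A. J. Majda, Commun. Math. Phys. **138**, 339 (1991); A. Fannjiang and T. Komorowski, Ann. Probab. **25**, 1872 (1997).

[9] B. Fehrman, arXiv:2006.16892.

[10] J. Fröhlich and T. Spencer, Commun. Math. Phys. **88**, 151 (1983).

[11] J. Bourgain, J. Stat. Phys. **134**, 969 (2009).

[12] V. V. Zhikov, Funct. Anal. Appl. **38**, 173 (2004).

[13] C. E. Kenig, A. Ruiz, and C. D. Sogge, Duke Math. J. **55**, 329 (1987).

[14] C. Borell, Invent. Math. **30**, 207 (1975).

[15] P.-L. Lions, Ann. Inst. H. Poincaré Anal. Non Linéaire **1**, 109 (1984).

[16] I. C. Gohberg and E. I. Sigal, Math. USSR Sb. **13**, 603 (1971).

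[17] J. M. Combes and L. Thomas, Commun. Math. Phys. **34**, 251 (1973).

[18] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations*, 2nd ed. (Springer, New York, 2011), Sec. III.3.

[19] B. Ya. Levin, *Lectures on Entire Functions* (American Mathematical Society, Providence, 1996), Lecture 11.

[20] C. Borell, Math. Z. **180**, 225 (1982); E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov, Israel J. Math. **154**, 299 (2006).
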